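# Every Banach Space Carries a Continuous Locally Uniformly Monotone Operator: Qualitative Stability without Renorming

Claude

*Autonomous unpublished manuscript*

We construct, on an arbitrary real Banach space, a homogeneous, norm-to-norm continuous and locally uniformly monotone operator. The associated variational inequality has at most one solution on each closed convex set. Wherever this solution exists, it depends continuously on the set for the Hausdorff distance.

Two obstructions delimit the example. For continuous semistrictly quasiconvex programs, away from global minimizers, the corresponding lower semicontinuity is possible exactly in the spaces with an equivalent locally uniformly rotund norm. In a nonreflexive space, there is no nonzero continuous operator for which Hausdorff convergence can be replaced by Mosco convergence.

*Keywords:* Variational inequality, stability, lower semicontinuity, locally uniformly monotone operator, quasiconvex programming, renorming

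*Mathematics Subject Classification:* Primary 49J40, 47H05; Secondary 49K40, 46B03

## 1. Introduction

Given a real Banach space $X$, an operator $T:X\to2^{X^*}$ and a closed convex set $K\subset X$, consider the problem

$$(P)\qquad\text{Find }x\in K\text{ and }x^*\in T(x)\text{ with }\langle x^*,y-x\rangle\ge0,\ \forall y\in K.$$

Ait Mansour and Aussel [1] studied how the solutions respond to perturbations of $T$ and $K$ when $T$ is quasimonotone. Their closedness theorem holds in any Banach space. Their lower semicontinuity theorem [1, Theorem 4.5] is finite dimensional, uses compactness, and requires the star-solutions of the limit problem to be strict. By [1, Example 4.6], a flat face of $K$ can otherwise destroy lower semicontinuity. For later work, see [3] on weaker continuity hypotheses and [9] on continuous selections of solutions in finite dimensions.

In a Hilbert space, a good choice of the operator, such as the identity, excludes this example for all constraint sets at once. We ask whether a good choice exists in every Banach space.

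The classical candidate is the duality map of a suitable equivalent norm. By the theorems of Troyanski and Asplund [16, 2], every reflexive space has an equivalent norm which is locally uniformly rotund and Fréchet differentiable. Its duality map is continuous and locally uniformly monotone. This method reaches some nonreflexive spaces, but it has firm limits [6, 7]. The space $\ell_1$ has no equivalent Fréchet differentiable norm, and $\ell_\infty$ has no equivalent locally uniformly rotund norm. For uncountable $\Gamma$, the space $\ell_\infty(\Gamma)$ has not even an equivalent strictly convex norm.

Our main result, Theorem 4.1, is that these limits disappear once the operator is not required to be a gradient: *every Banach space carries a continuous, locally uniformly monotone, approximate duality map.* For quasiconvex programs the limits persist (Theorem 5.1). On $\ell_\infty$, for instance, lower semicontinuity fails for every nonconstant continuous semistrictly quasiconvex objective, although it holds for a monotone variational inequality.

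Section 2 contains the notation and the results that we quote. In Section 3 we attach monotone operators to linearly ordered families of functionals. Section 4 gives the main example, its stability, and the obstruction for Mosco convergence. Section 5 treats quasiconvex programming.

## 2. Preliminaries

We write $B(x,r)$ for closed balls of $X$, $B^*$ for the closed unit ball of $X^*$, and $d_H$ for the Hausdorff distance. A *convex body* is a bounded closed convex set with nonempty interior. Continuity always refers to the norm topologies.

A sequence $(K_n)_n$ *Mosco converges* to $K$ if $\operatorname{dist}(x,K_n)\to0$ for all $x\in K$, and if $K$ contains every weak limit of points $y_j\in K_{n_j}$ with $n_j\to\infty$.

The solution set of $(P)$ is denoted by $S(T,K)$. As in [1], a solution $x$ is a *star-solution*, written $x\in S^*(T,K)$, if one can take $x^*\neq0$. It is *strict* if one can have $\langle x^*,y-x\rangle>0$ for all $y\in K\setminus\{x\}$.

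An operator $T$ is:

- *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$;
- *quasimonotone* if, for such elements, $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$.

A monotone map $A:X\to X^*$ is *locally uniformly monotone* if, for every $x$ and every sequence $(y_n)_n$,
$$\langle Ay_n-Ax,y_n-x\rangle\to0\ \Longrightarrow\ y_n\to x.$$
In particular, $A$ is then strictly monotone. A norm is *locally uniformly rotund* (LUR) if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$.

A function $f$ is *quasiconvex* if its sublevel sets are convex. It is *semistrictly quasiconvex* if, in addition, $f(x)<f(y)$ implies $f<f(y)$ on $[x,y[$.

The following three theorems are needed only for the obstructions.

**(J)** (James [10].) If $X$ is not reflexive, its unit ball contains a sequence $(e_n)_n$ such that $\operatorname{dist}(\operatorname{conv}\{e_j:j\le k\},\operatorname{conv}\{e_j:j>k\})\ge1/2$ for all $k$.

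**(BR)** (Brøndsted and Rockafellar [5].) Let $p$ be continuous and convex, and let $\xi\in X^*$ satisfy $p\ge p(y)+\langle\xi,\cdot-y\rangle-\eta$. Then there are $z\in X$ and $\zeta\in\partial p(z)$ with $\|z-y\|\le\sqrt\eta$ and $\|\zeta-\xi\|\le\sqrt\eta$.

**(MOT)** (Moltó, Orihuela and Troyanski [12]; see also [14].) The space $X$ has an equivalent LUR norm if and only if, for each $\varepsilon>0$, it is a countable union of sets $W_n$ with the following property: each point of $W_n$ lies in an open half-space $H$ such that $\operatorname{diam}(H\cap W_n)<\varepsilon$.

## 3. Scales of functionals

We read a family of functionals in a prescribed order, and weight each one by the amount by which it breaks the previous record at $x$. Weights of this kind recall the use of well-orderings in Stone's paracompactness theorem [15]. Monotonicity will come from a triangular quadratic form, whose skew part is essentially Gossez's operator [8].

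Let $I$ be a linearly ordered set, and let $\ell_i=\langle u_i,\cdot\rangle+c_i$, $i\in I$, be affine functions with $u_i\in B^*$. Assume that $g=\sup_i\ell_i$ is finite, and fix a continuous function $h\le g$. For a nonempty interval $L$ of $I$, put
$$M_L^-=\sup\big(\{h\}\cup\{\ell_j:j<i\ \text{for all }i\in L\}\big),\qquad M_L=\max\big(M_L^-,\ \sup_{i\in L}\ell_i\big).$$
For $L=\{i\}$ we write $M_i^-$ and $M_i$. The *weight* of $i$ is the continuous nonnegative function
$$a_i=M_i-M_i^-.$$
The real intervals $]M_i^-(x),M_i(x)[$, $i\in L$, are pairwise disjoint and lie in $[M_L^-(x),M_L(x)]$. Hence
$$\sum_{i\in L}a_i\le M_L-M_L^-.\tag{1}$$
We call $L$ *full* if equality holds everywhere on $X$.

**Lemma 3.1.**

*a) An interval which is partitioned into a well-ordered family of consecutive full intervals is full. In particular, well-ordered intervals are full.*

*b) If $I$ is full, then $M_L=h+\sum_{i\in L}a_i$ for every nonempty initial interval $L$.*

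**Proof.** For a), apply transfinite induction to the partial unions. At a successor stage the equalities add up. At a limit stage each side of (1) is the supremum of its earlier values. The last assertion follows since singletons are full.

For b), the inequalities (1) for $L$ and $I\setminus L$ add up to the equality for $I$, so both are equalities. □

**Proposition 3.2.** *Assume that $I$ is full. Then $Rx=\sum_ia_i(x)u_i$ defines a continuous map $R:X\to X^*$ with $\|Rx\|\le g(x)-h(x)$. For all $x,y\in X$,*
$$2\langle Rx-Ry,x-y\rangle\ge\big(g(x)-g(y)\big)^2-\big(h(x)-h(y)\big)^2+\sum_i\big(a_i(x)-a_i(y)\big)^2,\tag{2}$$
$$\langle Rx,y-x\rangle\le\big(g(x)-h(x)\big)\big(g(y)-h(x)\big).\tag{3}$$

**Proof.** Since $\sum_ia_i=g-h$, the series converges absolutely and has the stated bound. Moreover,
$$\sum_i|a_i(y)-a_i(x)|=(g-h)(y)-(g-h)(x)+2\sum_i\big(a_i(x)-a_i(y)\big)_+.\tag{4}$$
The terms of the last sum are dominated by the summable family $(a_i(x))_i$. Thus (4) tends to $0$ as $y\to x$, and $R$ is continuous.

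If $a_i(x)>0$, then $\ell_i(x)=M_i(x)$. Since always $\ell_i(y)\le M_i(y)$, we get
$$\langle Rx,x-y\rangle\ge\sum_ia_i(x)\big(M_i(x)-M_i(y)\big).\tag{5}$$
This gives (3), because $M_i(x)\ge h(x)$ and $M_i(y)\le g(y)$.

Put $b_i=a_i(x)-a_i(y)$ and $s=h(x)-h(y)$. Add (5) to the same inequality with $x$ and $y$ exchanged. By Lemma 3.1 b) and absolute convergence,
$$\langle Rx-Ry,x-y\rangle\ge\sum_ib_i\Big(s+\sum_{j\le i}b_j\Big)=s\sum_ib_i+\frac12\Big(\sum_ib_i\Big)^2+\frac12\sum_ib_i^2.$$
Since $s+\sum_ib_i=g(x)-g(y)$, this is (2). □

**Corollary 3.3.**

*a) For $\theta\in\,]0,1[$ there is a continuous, monotone, positively homogeneous map $D_\theta:X\to X^*$ with $\|D_\theta x\|\le\|x\|$ and $\langle D_\theta x,x\rangle\ge(1-\theta)\|x\|^2$ for all $x$.*

*b) If $g$ is Lipschitz and convex and $\eta>0$, there is a continuous monotone map $A:X\to X^*$ with $\langle Ax,y-x\rangle\le g(y)-g(x)+\eta$ for all $x,y$.*

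**Proof.** For a), well-order $B^*$ and take $c_i=0$, $g=\|\cdot\|$, $h=(1-\theta)\|\cdot\|$ and $D_\theta=R/\theta$. Then apply (2), and (3) with $y=0$.

For b), rescale so that $g$ is $1$-Lipschitz. Well-order its supporting affine functions, take $h=g-\eta$ and $A=R/\eta$, and apply (2) and (3). □

To obtain strict monotonicity we shall use orders which are not well-orders.

**Definition 3.4.** A *scale* is a family $(u_i)_{i\in I}$ in $B^*$ with the following properties. The linearly ordered set $I$ has a least element $o$, one has $u_o=0$, and the weights computed with $c_i=0$ and $h=0$ satisfy
$$\sum_ia_i(x)=\|x\|,\quad\forall x\in X.$$
A sequence $(y_n)_n$ *converges to $x$ along the scale* if $\|y_n\|\to\|x\|$ and $a_i(y_n)\to a_i(x)$ for each $i$.

By (1), a scale satisfies $g=\|\cdot\|$ and its index set is full. Any well-ordering of $B^*$ beginning with $0$ is a scale. By (4) and Lemma 3.1 b), convergence along a scale implies
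$$M_L(y_n)\to M_L(x)\quad\text{for every nonempty initial interval }L.\tag{6}$$

We now glue arbitrarily many scales into one. Let $\kappa$ be an ordinal. Let $(Y_\alpha)_{\alpha\le\kappa}$ be a nondecreasing family of closed subspaces, with $Y_0=\{0\}$ and $Y_\beta=\operatorname{cl}\bigcup_{\alpha<\beta}Y_\alpha$ at limit ordinals $\beta$. Put
$$V_\alpha=B^*\cap Y_\alpha^\perp,\qquad d_\alpha(x)=\operatorname{dist}(x,Y_\alpha)=\max_{v\in V_\alpha}\langle v,x\rangle.$$
Well-order each $V_\alpha$, beginning with $0$.

Given a scale $(u_i^\alpha)_{i\in I_\alpha}$ for each $\alpha\le\kappa$, and a number $\varepsilon\in\,]0,1[$, define
$$w_{(\alpha,v,i)}=(1-\varepsilon)v+\varepsilon u_i^\alpha\qquad(\alpha\le\kappa,\ v\in V_\alpha,\ i\in I_\alpha).\tag{7}$$
Order the triples lexicographically: first by *decreasing* $\alpha$, then by the order of $V_\alpha$, then by that of $I_\alpha$. Quantities belonging to the scale $(u_i^\alpha)_i$ carry the superscript $\alpha$.

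**Lemma 3.5.** *The family (7) is a scale. If $a_{(\alpha,v,o)}(x)>0$, then*
$$a_{(\alpha,v,i)}(x)=\varepsilon\,a_i^\alpha(x)\quad\text{for all }i>o.\tag{8}$$

**Proof.** The least index is $(\kappa,0,o)$, and its functional is $0$.

Fix $x$, $\alpha$ and $v$, and consider the interval $L=\{(\alpha,v)\}\times I_\alpha$. Put
$$c=M_L^-(x),\qquad\psi(t)=\max\big(c,\ (1-\varepsilon)\langle v,x\rangle+\varepsilon t\big).$$
The weight of $(\alpha,v,o)$ at $x$ is $\psi(0)-c$. For $i>o$, the weight of $(\alpha,v,i)$ is
$$\psi\big(M_i^\alpha(x)\big)-\psi\big(M_i^{\alpha,-}(x)\big).$$
If $\psi(0)>c$, then $\psi$ is affine with slope $\varepsilon$ on $[0,\infty[$, which gives (8).

In all cases, the disjoint intervals $]M_i^{\alpha,-}(x),M_i^\alpha(x)[$ cover $[0,\|x\|]$ up to a null set, and $\psi$ is Lipschitz. The weights over $L$ therefore add up to $\psi(\|x\|)-c=M_L(x)-M_L^-(x)$. So $L$ is full.

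By Lemma 3.1 a), the interval $L_\alpha$ of all triples with first entry $\alpha$ is also full. Since $d_\alpha$ is nonincreasing in $\alpha$,
$$M_{L_\alpha}=(1-\varepsilon)d_\alpha+\varepsilon\|\cdot\|,\qquad M_{L_\alpha}^-=M_{L_{\alpha+1}}\ \ (\alpha<\kappa),\qquad M_{L_\kappa}^-=0.$$
Hence the sum of all the weights is
$$(1-\varepsilon)d_\kappa+\varepsilon\|\cdot\|+(1-\varepsilon)\sum_{\alpha<\kappa}(d_\alpha-d_{\alpha+1}).$$
At limit ordinals $\beta$ we have $d_\beta=\inf_{\alpha<\beta}d_\alpha$. By transfinite induction, the last series thus equals $d_0-d_\kappa$. As $d_0=\|\cdot\|$, the total is $\|\cdot\|$. □

Distances to an increasing family of subspaces have been used to detect norm convergence since the renorming theorems of Kadec [11] and Troyanski [16]. Induction on the density character is also standard in that theory, where it usually relies on families of projections [7]. Formula (8) allows us to run the induction with no projections.

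**Proposition 3.6.** *For every closed subspace $Y$ of $X$, there is a sequence of scales on $X$ such that*
$$\limsup_n\|y_n-x\|\le4\operatorname{dist}(x,Y)$$
*whenever $x\in X$ and $(y_n)_n$ converges to $x$ along each of these scales.*

**Proof.** We argue by induction on the least cardinality $\kappa$ of a set whose linear span is dense in $Y$. Throughout, $d=\operatorname{dist}(x,Y)$.

a) Suppose that $Y$ is finite dimensional. Choose a countable symmetric set $\Xi\subset B^*$ with $\sup_{\xi\in\Xi}\langle\xi,z\rangle=\|z\|$ for $z\in Y$. Consider the sets $B^*\cap Y^\perp$ and $\{0,\xi\}$, $\xi\in\Xi$. For each of them, take a well-ordering of $B^*$ which begins with $0$ and has that set as an initial interval.

By (6), convergence along these scales gives $\operatorname{dist}(y_n,Y)\to d$ and $\langle\xi,y_n\rangle_+\to\langle\xi,x\rangle_+$. By the symmetry of $\Xi$, we get $\langle\xi,y_n-x\rangle\to0$ for all $\xi\in\Xi$.

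Let $z_n$ be a nearest point of $Y$ to $y_n-x$. Then $(z_n)_n$ is bounded and $\limsup_n\|y_n-x-z_n\|\le2d$. Every cluster point $z$ of $(z_n)_n$ satisfies $\langle\xi,z\rangle\le2d$ for all $\xi\in\Xi$, so $\|z\|\le2d$. The estimate follows.

b) Suppose that $\kappa$ is infinite, and identify it with its initial ordinal. Let $(z_\beta)_{\beta<\kappa}$ span a dense subspace of $Y$, and let $Y_\alpha$ be the closed span of $\{z_\beta:\beta<\alpha\}$. Then $Y_\kappa=Y$.

For $\alpha<\kappa$, the induction hypothesis applies to $Y_{\alpha+1}$ and provides scales $\mathbf u^{\alpha,k}$, $k\ge1$. Choose the scales $\mathbf u^{\kappa,k}$ arbitrarily. For $k\ge1$ and $m\ge2$, let $\mathbf w^{k,m}$ be the scale (7) built from $(\mathbf u^{\alpha,k})_{\alpha\le\kappa}$ with $\varepsilon=1/m$. The well-orderings of the sets $V_\alpha$ are kept fixed.

Let $(y_n)_n$ converge to $x$ along all the $\mathbf w^{k,m}$. If $d=\|x\|$, then $\limsup_n\|y_n-x\|\le2d$ and we are done.

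Otherwise, take any $t\in\,]d,\|x\|[$. The least ordinal $\beta\le\kappa$ with $d_\beta(x)<t$ is neither $0$ nor a limit ordinal. So there is $\alpha<\kappa$ with
$$d_{\alpha+1}(x)<t\le d_\alpha(x).$$
Let $v$ be the first element of $V_\alpha$ with $\langle v,x\rangle>d_{\alpha+1}(x)$. Choose $\varepsilon=1/m$ so small that
$$(1-\varepsilon)d_{\alpha+1}(x)+\varepsilon\|x\|<(1-\varepsilon)\langle v,x\rangle.$$

Fix $k$. In $\mathbf w^{k,m}$, every functional preceding the index $(\alpha,v,o)$ takes at $x$ a value no larger than the left-hand side. The functional with this index takes the value on the right-hand side. Thus $a_{(\alpha,v,o)}(x)>0$, and consequently $a_{(\alpha,v,o)}(y_n)>0$ for large $n$.

Applying (8) at $x$ and at $y_n$, we see that $(y_n)_n$ converges to $x$ along $\mathbf u^{\alpha,k}$. This holds for every $k$, so
$$\limsup_n\|y_n-x\|\le4d_{\alpha+1}(x)<4t.$$
It remains to let $t$ decrease to $d$. □

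## 4. Continuity of the solution map

Subsection 4.1 contains the main example. In Subsection 4.2 we derive its stability and examine the role of Mosco convergence.

### 4.1. A locally uniformly monotone operator

A space with a countable separating family of functionals has strictly monotone operators, as is used for instance in [18]. We know of no earlier everywhere defined strictly monotone operator on $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable, even a discontinuous one.

**Theorem 4.1.** *Let $X$ be any real Banach space and let $\varepsilon\in\,]0,1[$. There is a map $J:X\to X^*$ such that*

i) *$J$ is norm-to-norm continuous, and $J(tx)=tJx$ for all $t\in\mathbb R$ and $x\in X$;*

ii) *$\|Jx\|\le\|x\|$ and $\langle Jx,x\rangle\ge(1-\varepsilon)\|x\|^2$ for all $x\in X$;*

iii) *$J$ is locally uniformly monotone.*

*In particular, $J$ is a homeomorphism of $X$ onto its range.*

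**Remark 4.2.** Three natural strengthenings are false.

a) The map $J$ cannot in general be a gradient. Its potential would be $\frac12\langle Jx,x\rangle$, and $\langle Jx,x\rangle^{1/2}$ would be an equivalent strictly convex and Fréchet differentiable norm. This is impossible on $\ell_1$, $\ell_\infty$ and $\ell_\infty(\Gamma)$.

b) One cannot in general take $\varepsilon=0$. The map $J$ would then be a continuous selection of the duality map, hence a gradient.

c) The monotonicity cannot in general be uniform on a ball. In $c_0$, put $x_s=x_0+r\sum_{i\le n}s_ie_i$ for $s\in\{-1,1\}^n$, and let $s^i$ be $s$ with its $i$-th sign changed. Averaging over $s$ gives
$$\sum_{i\le n}\mathbb E\langle Jx_s-Jx_{s^i},x_s-x_{s^i}\rangle=4\,\mathbb E\langle Jx_s,x_s-x_0\rangle\le4r(\|x_0\|+r).$$
So $B(x_0,r)$ contains pairs of points at distance $2r$ with arbitrarily small pairing.

**Proof of Theorem 4.1.** Apply Proposition 3.6 with $Y=X$. Let $R_k$, $k\ge1$, be the operators which Proposition 3.2 attaches to the resulting scales. They are continuous and positively homogeneous, with $\|R_kx\|\le\|x\|$. If $a_i^k$ denote the weights of the $k$-th scale, then (2) reads
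$$2\langle R_ky-R_kx,y-x\rangle\ge(\|y\|-\|x\|)^2+\sum_i\big(a_i^k(y)-a_i^k(x)\big)^2.\tag{9}$$

Take $\theta=\varepsilon/2$ and $D_\theta$ from Corollary 3.3, and put
$$G=(1-\theta)D_\theta+\theta\sum_{k\ge1}2^{-k}R_k,\qquad Jx=\tfrac12\big(Gx-G(-x)\big).$$
The series converges uniformly on bounded sets, which gives i). Since $\langle R_kx,x\rangle\ge0$ and $(1-\theta)^2\ge1-\varepsilon$, we also have ii).

The maps $D_\theta$, $R_k$ and $x\mapsto-G(-x)$ are monotone. Hence, for each $k$,
$$\langle Jy-Jx,y-x\rangle\ge\theta\,2^{-k-1}\langle R_ky-R_kx,y-x\rangle\ge0.$$
If $\langle Jy_n-Jx,y_n-x\rangle\to0$, then (9) shows that $(y_n)_n$ converges to $x$ along every one of the scales. By Proposition 3.6, $y_n\to x$. This proves iii).

Finally, if $Jy_n\to Jx$, then $(y_n)_n$ is bounded by ii), and iii) gives $y_n\to x$. □

### 4.2. Lower semicontinuity

The passage from local uniform monotonicity to stability follows the classical pattern of Mosco [13]. Quasimonotone perturbations are handled by testing at interior points, as in [1]. Unlike [1, Theorem 4.5], the next statement needs neither finite dimension nor strict solutions.

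**Theorem 4.3.** *Let $A:X\to X^*$ be continuous and locally uniformly monotone. Let $K$ and $K_n$ be closed convex sets, let $T_n:X\to2^{X^*}$, and let $x\in S(A,K)$ and $x_n\in S(T_n,K_n)$. Assume that*

i) *for each $n$, either $T_n$ is monotone, or $T_n$ is quasimonotone, $\operatorname{int}(K_n)\ne\emptyset$ and $x_n\in S^*(T_n,K_n)$;*

ii) *$\operatorname{dist}(Ay,T_n(y))\to0$ uniformly for $y$ in a neighbourhood of $x$;*

iii) *either $d_H(K_n,K)\to0$, or $(K_n)_n$ Mosco converges to $K$ and the bounded subsets of $\bigcup_nK_n$ are relatively weakly compact.*

*Then $x_n\to x$. In particular, $S(A,K)=\{x\}$.*

**Proof.** Choose $z_n\in K_n$ with $z_n\to x$, taking $z_n\in\operatorname{int}(K_n)$ whenever this interior is nonempty. Suppose that the conclusion fails. Along a subsequence, $\|x_n-z_n\|>r$ for some $r>0$. Decrease $r$ so that $A$ is bounded on $B(x,2r)$ and ii) holds on this ball. Let $y_n$ be the point of $]z_n,x_n[$ at distance $r$ from $z_n$.

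We claim that $\langle y^*,y_n-x_n\rangle\ge0$ for all $y^*\in T_n(y_n)$. This is immediate if $T_n$ is monotone. In the other case, $y_n\in\operatorname{int}(K_n)$. The nonzero functional $x_n^*$ associated with $x_n$ then satisfies $\langle x_n^*,y_n-x_n\rangle>0$, and quasimonotonicity gives the claim.

As $y_n-z_n$ is a positive multiple of $x_n-y_n$, the claim and ii) yield $\limsup_n\langle Ay_n,y_n-z_n\rangle\le0$. Since $(Ay_n)_n$ is bounded,
$$\limsup_n\langle Ay_n,y_n-x\rangle\le0.$$

By iii), either $\operatorname{dist}(y_n,K)\to0$, or every subsequence of $(y_n)_n$ has a further subsequence converging weakly to a point of $K$. Since $x\in S(A,K)$, both cases give
$$\liminf_n\langle Ax,y_n-x\rangle\ge0.$$
Therefore $\langle Ay_n-Ax,y_n-x\rangle\to0$, whereas $\|y_n-x\|\to r$. This contradicts local uniform monotonicity. Uniqueness follows by taking constant sequences. □

Adding a monotone map preserves local uniform monotonicity. Theorems 4.1 and 4.3 therefore answer the question of the introduction.

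**Corollary 4.4.** *Let $X$ be any real Banach space, let $A_0:X\to X^*$ be continuous and monotone, and let $\delta>0$. On the family of closed convex sets $K$ for which $S(A_0+\delta J,K)$ is nonempty, the solution is unique and depends continuously on $K$ for the Hausdorff distance.*

For $A_0=0$, the solution is a star-solution exactly when $0\notin K$. As in [1], solvability is a hypothesis. By the classical existence theory for monotone operators, it holds for every nonempty weakly compact convex set. It also holds for convex bodies located anywhere in $X$: with $A=A_0+\delta J$, the point $x$ solves the problem on $\{y\in B(x,r):\langle Ax,y-x\rangle\ge0\}$.

In a reflexive space, hypothesis iii) of Theorem 4.3 covers all Mosco convergent sequences. Mosco convergence is known to lose several good properties without reflexivity [4]. Here the loss affects every nonzero continuous operator, even at strict solutions.

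**Proposition 4.5.** *Let $X$ be nonreflexive, and let $T:X\to X^*$ be continuous at a point $z$ with $Tz\ne0$. Every neighbourhood of $z$ contains convex bodies $K$ and $K_n$ such that*

i) *$(K_n)_n$ Mosco converges to $K$;*

ii) *$S(T,K)=\{z\}$ and $S(T,K_n)=\{y_n\}$, and all these solutions are strict;*

iii) *$(y_n)_n$ does not converge to $z$, even weakly.*

**Proof.** Choose $v\in X$ and $\rho>0$ such that $Tz$ has a positive lower bound on $B(v,2\rho)$. Let $P$ be the convex cone $\mathbb R_+B(v,2\rho)$. By continuity, there is an arbitrarily small closed ball $V$ around $z$ such that $\langle Ty,w\rangle>0$ for all $y\in V$ and $w\in P\setminus\{0\}$. Consequently,
$$y\in C\subset V\cap(y+P)\ \Longrightarrow\ S(T,C)=\{y\},\text{ and }y\text{ is strict}.\tag{10}$$
Multiplying $v$ and $\rho$ by a small factor, we may assume that $z\pm B(v,2\rho)\subset V$.

Take $(e_n)_n$ from (J) and put $C_n=\operatorname{conv}\{e_j:j\ge n\}$. Each point of $C_1$ is at distance at least $1/2$ from $C_n$ for large $n$. Hence
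$$\lim_n\operatorname{dist}(w,C_n)\ge1/4,\quad\forall w\in X.\tag{11}$$
Let $L_n$ be the closed convex hull of $\{z\}\cup\big(z+B(v,\rho/8)\big)\cup(z-v+\rho C_n)$. Define
$$K=\bigcap_nL_n,\qquad y_n=z-v+\rho e_n,\qquad K_n=\operatorname{conv}(K\cup\{y_n\}).$$
The sets $K$ and $K_n$ are convex bodies in $V$. We have $K\subset K_n\subset L_n$, and the weakly closed sets $L_n$ decrease to $K$. This gives i). Since $z-y_n\in B(v,\rho)$, the functional $Tz$ gives iii).

Let $x\in K$. Along a subsequence,
$$x-z=\lim_n\big(t_nb_n+s_n(\rho c_n-v)\big),$$
where $b_n\in B(v,\rho/8)$, $c_n\in C_n$, and $t_n\to t$, $s_n\to s$ in $[0,1]$. The vector $w=x-z-(t-s)v$ satisfies $\limsup_n\|w-s\rho c_n\|\le t\rho/8$. By (11), $s\le t/2$. Thus
$$\|w\|\le s\rho+t\rho/8\le2\rho(t-s),$$
and $x-z\in P$. So $K\subset z+P$, and therefore $K_n\subset y_n+P$. Now (10) gives ii). □

## 5. Application to quasiconvex programming

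For a function $f:X\to\mathbb R$ and a convex set $K$, put
$$Opt(K)=\operatorname{argmin}_Kf.$$
In [1, Section 5] this map is studied, away from the global minimizers of $f$, as the star-solution map of the normal operator of $f$. We show that normal operators cannot always match the behaviour of $J$.

We say that $Opt$ is *lower semicontinuous on* an open set $\Omega$ if $\operatorname{dist}(x,Opt(K_n))\to0$ whenever $K$ and $K_n$ are convex bodies in $\Omega$, $d_H(K_n,K)\to0$, $Opt(K_n)\ne\emptyset$ and $x\in Opt(K)$.

**Theorem 5.1.** *For a real Banach space $X\neq\{0\}$, the following assertions are equivalent:*

i) *$X$ has an equivalent LUR norm;*

ii) *there are a continuous semistrictly quasiconvex function $f:X\to\mathbb R$ and a nonempty open set $\Omega$, containing no global minimizer of $f$, such that $Opt$ is lower semicontinuous on $\Omega$.*

The last step of the proof is a local form of Troyanski's theorem [17] that a space whose unit sphere consists of denting points has an equivalent LUR norm.

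**Proof.** Assume i). Take for $f$ the LUR norm, and $\Omega=X\setminus\{0\}$. Let $x\in Opt(K)$, $x_n\in Opt(K_n)$ and $d_H(K_n,K)\to0$. Then $f(x_n)\to f(x)$ and $\operatorname{dist}((x+x_n)/2,K)\to0$. Hence $f(x+x_n)\to2f(x)$, and $x_n\to x$.

Assume ii), and fix $x_0\in\Omega$. After a translation, $f(0)<f(x_0)$. The closed convex set $C=\{f\le f(x_0)\}$ has $0$ in its interior, so its Minkowski functional $p$ is Lipschitz.

We have $p(x_0)=1$. Otherwise $tx_0\in C$ for some $t>1$. Quasiconvexity then gives $f(tx_0)\ge f(x_0)>f(0)$, and semistrict quasiconvexity gives $f(x_0)<f(tx_0)$. This contradicts $tx_0\in C$.

*Claim. If $x\in\Omega$, $p(x)=1$ and $\xi\in\partial p(x)$, then the diameter of $\{y\in C:\langle\xi,y\rangle>1-\eta\}$ tends to $0$ with $\eta$.*

Note that $\xi\le p$ and $\langle\xi,x\rangle=1$. If the claim fails, there are $r>0$ and $y_n\in C$ with $\langle\xi,y_n\rangle\to1$ and $\|y_n-x\|\ge r$. By decreasing $r$ and moving $y_n$ along $[x,y_n]$, we may assume that $B(x,2r)\subset\Omega$ and $\|y_n-x\|=r$.

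Apply (BR) at $y_n$ with $\eta=p(y_n)-\langle\xi,y_n\rangle$, which tends to $0$. We obtain $z_n$ and $\xi_n\in\partial p(z_n)$ with $\|z_n-y_n\|\to0$ and $\xi_n\to\xi$. As $p(z_n)\to1$, the points $x_n=z_n/p(z_n)$ satisfy
$$x_n\in C,\qquad\langle\xi_n,x_n\rangle=1=\sup_C\xi_n,\qquad\|x_n-x\|\to r.$$
Define
$$\varphi(y)=\langle\xi,y\rangle-1,\qquad\varphi_n(y)=\langle\xi_n,y\rangle-1-\tfrac1n\|y-x_n\|,$$
$$K=B(x,2r)\cap\{\varphi\ge0\},\qquad K_n=B(x,2r)\cap\{\varphi_n\ge0\}.$$

The functions $\varphi_n$ are concave, and $\delta_n=\sup_{B(x,2r)}|\varphi_n-\varphi|$ tends to $0$. Fix $\bar y\in B(x,r)$ with $\varphi(\bar y)>0$. Then $K$ and, for large $n$, $K_n$ are convex bodies. Put $t_n=2\delta_n/\varphi(\bar y)$. If $y$ belongs to either body, then $(1-t_n)y+t_n\bar y$ belongs to both. Thus $d_H(K_n,K)\le4rt_n\to0$.

The set $K$ misses $\operatorname{int}(C)$, which contains $\{f<f(x_0)\}$. So $x\in Opt(K)$. On the other hand, $K_n\cap C=\{x_n\}$ for large $n$, so $Opt(K_n)=\{x_n\}$. This contradicts lower semicontinuity and proves the claim.

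Let $W=\{w:p(w)>0,\ w/p(w)\in\Omega\}$, an open neighbourhood of $x_0$. Fix $\varepsilon>0$. For each rational $q>0$, let $W_q$ be the set of points of $qC$ which lie in an open half-space $H$ with $\operatorname{diam}(H\cap qC)<\varepsilon$.

These sets cover $W$. Indeed, given $w\in W$, apply the claim at $x=w/p(w)$. Choose $\eta\in\,]0,1/2[$ such that the slice in the claim has diameter less than $\varepsilon/(2p(w))$. For any rational $q$ with $p(w)\le q<p(w)/(1-\eta)$, the half-space $\{\xi>q(1-\eta)\}$ shows that $w\in W_q$.

Finally, $X=\bigcup_{m\ge1}\big(x_0+m(W-x_0)\big)$. For the $m$-th set, we dilate the cover of $W$ obtained with $\varepsilon/m$. This verifies the condition in (MOT), and i) follows. □

Thus, on $\ell_\infty$, no perturbation of the objective within the nonconstant continuous semistrictly quasiconvex functions restores lower semicontinuity. One can nevertheless replace a program by a stable variational inequality, at an arbitrarily small cost in the value.

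**Theorem 5.2.** *Let $X$ be any real Banach space, let $f:B(0,1)\to\mathbb R$ be uniformly continuous and quasiconvex, and let $\varepsilon>0$. There is a continuous locally uniformly monotone map $A:X\to X^*$ such that, for every closed convex set $K\subset B(0,1)$,*
$$x\in S(A,K)\ \Longrightarrow\ f(x)\le\inf_Kf+\varepsilon.$$

**Proof.** The function $f$ is bounded. For $k\ge1$, put
$$C_k=\{y\in B(0,1):f(y)\le\inf f+k\varepsilon/2\}.$$
These sets are nonempty and convex, and $C_N=B(0,1)$ for some $N$. By uniform continuity, there is $\delta>0$ such that $\operatorname{dist}(y,C_k)\ge\delta$ for all $k$ and all $y\in B(0,1)\setminus C_{k+1}$.

Choose successively $\lambda_1,\dots,\lambda_N$ with $\lambda_k\delta>2+2\sum_{j<k}\lambda_j$. The function $g=\sum_{k\le N}\lambda_k\operatorname{dist}(\cdot,C_k)$ is Lipschitz and convex. Let $A_0$ be the map given by Corollary 3.3 b) for $g$ and $\eta=1$. Then $A=A_0+\frac12J$ is continuous and locally uniformly monotone.

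Let $x\in S(A,K)$ and $y\in K$. Since $\|Jx\|\le1$ and $\|y-x\|\le2$,
$$0\le\langle Ax,y-x\rangle\le g(y)-g(x)+2.$$
Let $k$ be the least index with $y\in C_k$. Then $g(y)\le2\sum_{j<k}\lambda_j$, so $g(x)<\lambda_k\delta$. It follows that $x\in C_{k+1}$, and hence $f(x)\le f(y)+\varepsilon$. □

Theorem 4.3 applies to this operator. The $\varepsilon$-minimizer that it selects is therefore unique and, wherever it exists, depends continuously on the constraint set for the Hausdorff distance.
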